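# Greedy Matching Keeps Its Worst-Case 1-Wasserstein Ratio on a Random Plane, but Not on a Random Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced greedy matching approximates the 1-Wasserstein distance by matching points greedily in a random projection and pricing the result in the original space. We determine its worst-case expected approximation ratio for measures with at most $n$ atoms in $\mathbb R^d$, $d\ge2$, when the greedy procedure is run exactly. The ratio is $\Theta(n)$ with one Gaussian coordinate. With two or more, it is $\Theta(n^{\log_2(3/2)})$, the same order as without projection. For uniform measures, we also show that, whatever bounds are prescribed on the individual displacements, sliced greedy matching is minimax optimal up to a constant among all rules that build a transport plan from one random line. Keeping the best of exponentially many lines does not remove the linear loss. Finally, the guarantees do not survive truncation: for fixed $k$, the $k$-Greedy algorithm has an exponential worst-case ratio.

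## 1 INTRODUCTION

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. Since exact solvers are slow, a popular shortcut is to project the inputs, build a plan between the projections, and lift it back. Most such methods use the optimal plan of the projected problem (Rowland et al., 2019; Muzellec and Cuturi, 2019; Mahey et al., 2023; Liu et al., 2024; Tanguy et al., 2025). Houry et al. (2024) proposed a greedy plan instead, computed approximately by their $k$-Greedy algorithm, and reported much better document retrieval. They gave no approximation guarantee for this sliced method.

The method has two sources of error. The first is greediness: on $n$ pairs of points, greedy matching can lose a factor of order $n^{\gamma}$, where $\gamma=\log_2(3/2)\approx0.585$, and no more (Reingold and Tarjan, 1981). The second is projection: with $m$ Gaussian coordinates, a union bound limits the worst contraction of a distance to $O(n^{2/m})$ with constant probability. Multiplying the two gives $O(n^{2.585})$ on a line and $O(n^{1.585})$ on a plane. This argument recovers $O(n^\gamma)$ only with order $\log n$ coordinates, as in Johnson and Lindenstrauss (1984).

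Other results do not settle the question. Izzo et al. (2021) show that the optimal matching in $o(\log n)$ random coordinates can lift to a poor one. Niles-Weed and Shkrob (2026) compare Wasserstein distances with the values of sliced distances, rather than with lifted plans. Ottolini and Steinerberger (2023) analyze greedy matching for concave costs, without projection.

We show that the two losses do not multiply. Our contributions are the following:

- For arbitrary weights and any dimension $d\ge2$, exact greedy matching has worst-case expected ratio $\Theta(n)$ on a random line and $\Theta(n^\gamma)$ on a random plane. Further coordinates do not change this order. The Reingold–Tarjan guarantee is thus available, in expectation and up to a constant, in near-linear time (Section 3).
- For uniform measures, we find the worst-case cost for every profile of displacements, up to absolute constants. No rule that builds a plan from one random line beats greedy matching by more than a constant on any profile, while the Projected Wasserstein distance can be worse by a factor $\Omega(n)$ (Section 4.1).
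- We prove lower bounds for two devices used by Houry et al. (2024): minimizing over several random lines, and truncating the greedy procedure (Sections 4.2 and 4.3).

## 2 BACKGROUND

Let $\mu,\nu$ be finitely supported probability measures on Euclidean space $\mathbb R^d$. We call the atoms of $\mu$ *red* and those of $\nu$ *blue*. A location in both supports carries one atom of each color. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and
$$\alpha=\log_3 2\approx0.631,\qquad \gamma=1/\alpha-1=\log_2(3/2).$$

**Definition 1** (1-Wasserstein distance). *A* plan *is a coupling $\Pi$ of $\mu$ and $\nu$. Its* edges *are the pairs $(x,y)$ with $\Pi_{xy}>0$, and $\mathrm{cost}(\Pi)=\sum_{x,y}\Pi_{xy}\|x-y\|$. The distance $W(\mu,\nu)$ is the least cost of a plan.*

### 2.1 Greedy Plans

**Definition 2** (Greedy plan). *Let $\delta$ be a metric on the locations of the atoms. A* greedy plan *for $\delta$ is built by repeatedly choosing a $\delta$-closest red–blue pair among the atoms with mass left, and transporting as much mass as possible between them.*

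If $(x,y')$ and $(x',y)$ are edges of a greedy plan, possibly the same edge, then
$$\delta(x,y)\ \ge\ \min\{\delta(x,y'),\,\delta(x',y)\}.\tag{1}$$
Indeed, $x$ and $y$ both have mass left when the first of these edges is chosen.

### 2.2 Sliced Plans

Let $G$ be an $m\times d$ matrix with independent standard Gaussian entries. Almost surely, $G$ is injective on the union of the supports, so a plan between the projected measures lifts uniquely to a plan between $\mu$ and $\nu$.

**Definition 3** (Sliced greedy cost). *$\mathrm{SG}_m(\mu,\nu)$ is the Euclidean cost of a greedy plan for $\delta(x,y)=\|G(x-y)\|/\sqrt m$. Ties may be broken in any way that depends only on the projected measures.*

**Definition 4** (Slicing rule). *Let $m=1$. A* slicing rule *is a possibly randomized procedure that receives $G$ and the two projected measures, and returns a plan between them. Its cost is the Euclidean cost of the lifted plan.*

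No limit is placed on the running time of a rule. Examples are $\mathrm{SG}_1$, sliced $k$-Greedy, and the monotone plan, whose expected cost is the Projected Wasserstein distance of Rowland et al. (2019).

## 3 APPROXIMATION GUARANTEES OF SLICED GREEDY MATCHING

Our main result gives the worst-case ratio for every number of coordinates. All proofs are in Appendix B.

**Theorem 1.** *Let $d\ge2$ and $n\ge1$. Taking the supremum over all $\mu\ne\nu$ on $\mathbb R^d$ with at most $n$ atoms each,*
$$\sup_{\mu,\nu}\frac{\mathbb E\,\mathrm{SG}_m(\mu,\nu)}{W(\mu,\nu)}\ \asymp\ \begin{cases}n&\text{if } m=1,\\ n^{\gamma}&\text{if } m\ge2.\end{cases}$$

One can compute $\mathrm{SG}_1$ in time $O(nd+n\log n)$ and $\mathrm{SG}_2$ in time $O(nd+n\log^4n)$ (Appendix A). Since $\mathrm{SG}_m\ge W$ always holds, the upper bounds carry over to nearest neighbor search among such measures. The database element minimizing $\mathrm{SG}_2$ has expected true distance to the query within a factor $O(n^\gamma)$ of the best, whatever the size of the database.

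The upper bounds come from a finer estimate, valid for each input.

**Proposition 1.** *Suppose that some plan between $\mu$ and $\nu$ has $s$ edges, with masses $p_1,\dots,p_s$ and Euclidean lengths $a_1\ge\dots\ge a_s\ge0$. Let $A_i=\sum_{j\ge i}a_j^\alpha$. Then*
$$\mathbb E\,\mathrm{SG}_1\lesssim\sum_{i=1}^s p_i\,a_i^{1-\alpha}A_i,\qquad\quad \mathbb E\,\mathrm{SG}_m\lesssim\sum_{i=1}^s p_i\,a_i^{\alpha}A_i^{\gamma}\quad(m\ge2).$$
*The second bound also holds for greedy matching without projection.*

A heuristic explains the threshold between one and two coordinates. Suppose that $n$ unit masses each have to move a distance $1$. When the greedy procedure reaches projected distance $r\ge1$, at most about $N=nr^{-\alpha}$ points remain. Among $N$ points, a nearest neighbor in the projection may truly be $N^{1/m}$ times farther than it appears, so scale $r$ should cost about $rN^{1+1/m}$. For $m=1$ the smallest scale dominates, because $2\alpha>1$. For $m\ge2$ the largest scale dominates, because $3\alpha/2<1$. These two inequalities say that $4>3$ and $8<9$.

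The obstacle to a proof is that the projection itself selects the remaining points, so they could be exactly the pairs that it distorts most. We avoid this by spreading each remaining point over many nearby ones. The greedy plan is then rerouted so that the load on a pair of points is controlled by just three projected distances (Lemma C).

## 4 LIMITS OF ONE-DIMENSIONAL SLICING

### 4.1 Optimality for Every Displacement Profile

Similar documents share many words, and their other words move by very different amounts. The next definition records this information.

**Definition 5** (Displacement profile). *For $a=(a_1\ge\dots\ge a_n\ge0)$, let $\mathcal I(a)$ be the set of pairs of uniform measures on $n$ points of $\mathbb R^d$ whose atoms can be labeled so that $\|x_i-y_i\|\le a_i$ for all $i$.*

**Theorem 2.** *Let $d\ge2$ and let $a$ be any profile.*

*(i) With the infimum taken over all slicing rules,*
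$$\sup_{\mathcal I(a)}\mathbb E\,\mathrm{SG}_1\ \asymp\ \inf_{\text{rules}}\ \sup_{\mathcal I(a)}\mathbb E\,\mathrm{cost}\ \asymp\ \frac1n\sum_{i=1}^n i\,a_i .$$

*(ii) For every $m\ge2$,*
$$\sup_{\mathcal I(a)}\mathbb E\,\mathrm{SG}_m\ \asymp\ \frac1n\Big(\sum_{i=1}^n a_i^\alpha\Big)^{1/\alpha},$$
*and the same estimate holds for greedy matching without projection.*

The monotone plan is optimal for the projected problem, but it lacks the minimax property in (i).

**Proposition 2.** *For $d\ge2$ and $n$ large enough, there is an input in $\mathcal I(1,0,\dots,0)$ on which $\mathrm{SG}_1=W=1/n$ almost surely, while the monotone plan has expected cost $\gtrsim1$.*

### 4.2 Repeated Slices

Following Mahey et al. (2023), Houry et al. (2024) improve their estimate by keeping the cheapest of several sliced plans. This does not change the worst case.

**Proposition 3.** *There are absolute constants $c,n_0>0$ with the following property. For $d\ge2$, every slicing rule and every $n\ge n_0$, there are uniform measures $\mu\ne\nu$ on $n$ points such that, for all $L\ge1$, the cheapest of $L$ independent runs costs at least $cn\,W(\mu,\nu)$ with probability at least $1-Le^{-cn}$.*

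In the worst case, two coordinates used together therefore beat $e^{cn/2}$ coordinates used separately.

### 4.3 Truncated Greedy Matching

On uniform measures with equally many atoms, $k$-Greedy (Houry et al., 2024, Algorithm 2) works as follows. Each red point holds a pointer, initially to its nearest blue point on the line. In each of the rounds $0,\dots,k$, the unmatched red points are sorted by the distance to their targets and treated in that order. A red point takes its target if the target is free. Otherwise it redirects its pointer to the nearest free blue point, which it takes immediately only in round $k$.

**Proposition 4.** *For all $k\ge0$ and $J\ge1$, there are uniform measures $\mu\ne\nu$ on $n=(k+1)(J+1)+1$ points of a line for which sliced $k$-Greedy almost surely costs at least $\frac13\,2^{J}\,W(\mu,\nu)$.*

The worst-case ratio of $1$-Greedy is thus $\Omega(2^{n/2})$. The exact procedure has expected ratio $O(n)$ and the same asymptotic running time as projecting and sorting.

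## 5 CONCLUSION

For uniform measures, exact greedy matching makes the best use of one random line, in the minimax sense and up to a constant. A second coordinate removes the worst-case effect of the projection up to a constant, and leaves only the error of greediness. These are worst-case statements. They do not quantify the accuracy observed on text data, and they do not cover estimators such as 1D-ICT whose output need not be a feasible plan.

## A ALGORITHMIC IMPLEMENTATION

We count arithmetic operations. Each greedy step exhausts an atom, so there are fewer than $2n$ steps. For $m\le2$, projecting the atoms and pricing the plan take $O(nd)$ time.

On a line, some closest red–blue pair is adjacent in the sorted list of remaining atoms. We keep the adjacent red–blue pairs in a heap. Deleting an atom changes $O(1)$ of them, so the plan is built in $O(n\log n)$ time.

In the plane, Chan (2020) maintains a closest red–blue pair under insertions and deletions in $O(\log^4n)$ amortized time per update. The plan is therefore built in $O(n\log^4 n)$ time.

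## B PROOFS

### B.1 Rerouting a Greedy Plan

This subsection is deterministic. Fix a metric $\delta$ on the locations of the atoms, a greedy plan $\tilde\Pi$ for $\delta$, and an arbitrary *reference* plan $\Pi$.

Direct the reference edges from red to blue, and the greedy edges from blue to red. The two plans have the same marginals, so their masses form a circulation. We write it as a sum of simple directed cycles $C$ with weights $\omega_C>0$. Cycles of length two are allowed.

We first work on one cycle. Each vertex $u$ lies on one reference edge of the cycle, of $\delta$-length $\ell_u$, and on one greedy edge, of $\delta$-length $t_u$. By (1),
$$\delta(u,v)\ge\min(t_u,t_v)\quad\text{whenever $u$ and $v$ have opposite colors.}\tag{2}$$

A *segment* is a path $P$ along the cycle whose first and last edges are reference edges. Its endpoints have opposite colors. Let $|P|$ be its total $\delta$-length, and let $H(P)$ be the sum of $\ell^\alpha$ over its reference edges. An endpoint $z$ is *late in $P$* if no greedy edge of $P$ is longer than $t_z$.

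The first part of the next lemma rests on the recursion of Reingold and Tarjan (1981). The second part lets us apply it locally.

**Lemma A.** *If both endpoints of a segment $P$ are late, then $|P|\le H(P)^{1/\alpha}$. If at least one is late, then $|P|\le2H(P)^{1/\alpha}$.*

*Proof.* We use induction on the number of edges. A single edge satisfies both claims. Otherwise, remove a longest greedy edge of $P$, of length $t$. This leaves two segments $P_1,P_2$, in which the newly created endpoints are late.

Suppose that the outer endpoint of $P_i$ is late in $P$. Then both endpoints of $P_i$ are late in $P_i$, and both have greedy edges of length at least $t$. By (2), the triangle inequality and induction,
$$t\le|P_i|\le H(P_i)^{1/\alpha}.\tag{3}$$

For $\tau\ge1$ we have $(2+\tau)^\alpha\le1+\tau^\alpha$, since equality holds at $\tau=1$ and the right side has the larger derivative. If both endpoints of $P$ are late, this inequality and (3) give
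$$|P|^\alpha\le\big(|P_1|+|P_2|+\min(|P_1|,|P_2|)\big)^\alpha\le|P_1|^\alpha+|P_2|^\alpha\le H(P).$$
If the outer endpoint of $P_1$ is late, then (3) for $P_1$ and the second claim for $P_2$ give
$$|P|\le2|P_1|+|P_2|\le2H(P_1)^{1/\alpha}+2H(P_2)^{1/\alpha}\le2H(P)^{1/\alpha}.\qquad\square$$

For $r>0$, define
$$w_r(u)=\min(1,\ell_u/r)^\alpha .$$

**Lemma B.** *For every $r>0$, there are probability measures $\sigma_{z,r}$ on the vertices of the cycle, one for each vertex $z$ with $t_z\ge r$, such that $\sigma_{z,r}$ is supported within $\delta$-distance $2r$ of $z$, and*
$$\sum_{z:\,t_z\ge r}\sigma_{z,r}(u)\le2w_r(u)\quad\text{for every vertex }u.$$

*Proof.* Start with the reference edge at $z$. While the current segment has length less than $r$, extend it away from $z$ by one greedy edge and one reference edge.

If the current segment ends at $z'$ and has length less than $r$, then $\delta(z,z')<r\le t_z$, so (2) gives $t_{z'}<r$. Hence every greedy edge that we add is shorter than $r$. In particular, the greedy edge at $z$ is never added, and the process stops before closing the cycle. The final segment $P$ has $|P|\ge r$, and $z$ is late in $P$.

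Let $S_z$ be the set of vertices of $P$ with the color of $z$. These are the starting points of the reference edges of $P$. They lie within distance $2r$ of $z$, because each extension starts from a segment shorter than $r$ and adds a greedy edge shorter than $r$.

The sets $S_z$ are disjoint. Indeed, walk along the cycle from $u\in S_z$, beginning with the greedy edge at $u$. The first vertex with $t\ge r$ on this walk, counting $u$ itself, is $z$. Thus $u$ determines $z$.

Finally, $\sum_{u\in S_z}w_r(u)\ge1/2$. This is clear if $\ell_u\ge r$ for some $u\in S_z$. Otherwise the sum equals $H(P)/r^\alpha$, which is at least $2^{-\alpha}$ by Lemma A. We let $\sigma_{z,r}$ be proportional to $w_r$ on $S_z$. $\square$

We now return to the whole plan. An *end* is an edge of $\Pi$ together with one of its two endpoints, and $V$ is the set of ends. An end $u$ has the location of its endpoint. We write $p_u$, $a_u$ and $\ell_u$ for the mass, the Euclidean length and the $\delta$-length of its edge, and define $w_r(u)$ as above. The set $V$ does not depend on $\delta$.

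**Lemma C** (Rerouting). *There are symmetric functions $F_r:V\times V\to\mathbb R_+$, indexed by $r\in\{2^j:j\in\mathbb Z\}$, such that*
$$\mathrm{cost}(\tilde\Pi)\le\sum_r\sum_{u,v\in V}F_r(u,v)\,\|u-v\|,$$
*and*

- *(F1) $F_r(u,v)=0$ if $\delta(u,v)>6r$;*
- *(F2) $F_r(u,v)\le12\,p_u\,w_r(u)\,w_r(v)$;*
- *(F3) $\sum_vF_r(u,v)\le6\,p_u\,w_r(u)$.*

*Proof.* On a cycle $C$, define
$$f_r^C=\sum_{z:\,t_z\ge r}\sigma_{z,r/2}\otimes\sigma_{z,r}\ +\sum_{\substack{(x,y)\text{ greedy edge of }C\\ r\le\delta(x,y)<2r}}\sigma_{x,r}\otimes\sigma_{y,r}.$$
By Lemma B, $f_r^C$ vanishes on pairs at $\delta$-distance more than $6r$. Since $w_{r/2}\le2w_r$, the same lemma gives
$$f^C_r\le(4w_r)\otimes(2w_r)+(2w_r)\otimes(2w_r)=12\,w_r\otimes w_r,$$
and both marginals of $f_r^C$ are at most $6w_r$.

Consider a greedy edge $(x,y)$ of $C$. If $\delta(x,y)=0$, it costs nothing. Otherwise, let $R$ be the power of two with $R\le\delta(x,y)<2R$. For $z\in\{x,y\}$ and dyadic $r\le R$, draw independent points $U_{z,r}\sim\sigma_{z,r}$. For all small enough $r$, the point $U_{z,r}$ is at the location of $z$. Chaining with the Euclidean triangle inequality gives
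$$\|x-y\|\le\mathbb E\|U_{x,R}-U_{y,R}\|+\sum_{z\in\{x,y\}}\ \sum_{r\le R}\mathbb E\|U_{z,r/2}-U_{z,r}\|.$$
Summing over the greedy edges of $C$, their total Euclidean length is at most $\sum_r\sum_{u,v}f^C_r(u,v)\|u-v\|$.

Identify each vertex of $C$ with the corresponding end of its reference edge in $C$, and set
$$F_r(u,v)=\tfrac12\sum_C\omega_C\big(f^C_r(u,v)+f^C_r(v,u)\big).$$
The cycles containing an end $u$ have total weight $p_u$, and $w_r(u)$ is the same in all of them. The claims follow. $\square$

### B.2 Upper Bounds

*Proof of Proposition 1.* Apply Lemma C with the given plan as reference. If $u$ is an end of edge $i$, let $V_u$ be the set of ends of the edges $j\ge i$. Then $\sum_{v\in V_u}a_v^\alpha=2A_i$. By the symmetry of $F_r$,
$$\mathrm{SG}_m\le2\sum_{u\in V}T_u,\qquad T_u=\sum_r\sum_{v\in V_u}F_r(u,v)\|u-v\|.\tag{4}$$
Ends of edges of length zero contribute nothing, by (F2), so we discard them.

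**One coordinate.** Fix $u$ and $v\in V_u$ with $D=\|u-v\|>0$. The variable $\xi=G(u-v)/D$ is standard Gaussian, and $\delta(u,v)=D|\xi|$. Let $\zeta_u=\ell_u/a_u$. Given $\xi$, the variable $\zeta_u$ is the absolute value of a Gaussian with mean in $[-|\xi|,|\xi|]$ and variance at most $1$. The same holds for $\zeta_v$. The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E\big[(1+\zeta_u)(1+\zeta_v)\mid\xi\big]\le(2+|\xi|)^2 .$$
The function $(2+|t|)^2e^{-t^2/2}$ is bounded, so
$$\mathbb E\big[(1+\zeta_u)(1+\zeta_v)\,\mathbf 1_{\{|\xi|\le6r/D\}}\big]\lesssim r/D .$$
Moreover, $w_r(u)\le(1+\zeta_u)\min(1,a_u/r)^\alpha$, and likewise for $v$. Hence (F1) and (F2) give
$$D\cdot\mathbb E\,F_r(u,v)\lesssim p_u\,r\,\min(1,a_u/r)^\alpha\,(a_v/r)^\alpha .$$
The right side is proportional to $r^{1-\alpha}$ for $r\le a_u$, and to $r^{1-2\alpha}$ for $r>a_u$. Since $1/2<\alpha<1$, its sum over dyadic $r$ is $\lesssim p_u\,a_u^{1-\alpha}a_v^\alpha$. Summing over $v\in V_u$ and using (4) proves the first bound.

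**Two or more coordinates.** Let $q=7/4$. Define
$$\kappa_{uv}=\max\Big(1,\frac{\|u-v\|}{\delta(u,v)}\Big),\qquad B_u=\sum_{v\in V_u}\ell_v^\alpha\,\kappa_{uv}^q,$$
with $\kappa_{uv}=1$ when $u$ and $v$ have the same location. By (F2),
$$\sum_{v\in V_u}F_r(u,v)\,\kappa_{uv}^q\lesssim p_u\,w_r(u)\,B_u\,r^{-\alpha}.$$
We use this in two ways: directly, since $\kappa_{uv}\le\kappa_{uv}^q$, and through Hölder's inequality with (F3). This gives
$$\sum_{v\in V_u}F_r(u,v)\,\kappa_{uv}\lesssim p_u\,w_r(u)\,\min\big\{B_ur^{-\alpha},\ (B_ur^{-\alpha})^{1/q}\big\}.$$
By (F1), $\|u-v\|\le6r\kappa_{uv}$ whenever $F_r(u,v)>0$. Also $w_r(u)\le\ell_u^\alpha r^{-\alpha}$. Substituting $r=B_u^{1/\alpha}\tau$, we obtain
$$T_u\lesssim p_u\,\ell_u^\alpha\,B_u^{\gamma}\sum_\tau\min\big\{\tau^{1-2\alpha},\ \tau^{1-11\alpha/7}\big\},$$
where $\tau$ runs over a two-sided geometric progression of ratio $2$. The first exponent is negative. The second is positive, because $2^{11}<3^7$. The sum is therefore bounded by an absolute constant, and
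$$T_u\lesssim p_u\,\ell_u^\alpha B_u^\gamma.\tag{5}$$
Without projection, $\ell_u=a_u$ and $B_u=2A_i$, so (4) and (5) already prove the claim in that case.

It remains to take expectations. For points at distinct locations, $\delta(u,v)^2/\|u-v\|^2$ has the law of $Z_m=\chi^2_m/m$. The variable $Z_m$ is an average, over pairs of coordinates, of variables distributed as $Z_2$, which is standard exponential. By Jensen's inequality,
$$\mathbb EZ_m^{5}\le\mathbb EZ_2^{5}=120,\qquad\mathbb EZ_m^{-15/16}\le\mathbb EZ_2^{-15/16}=\Gamma(1/16).$$
Since $15\alpha\le10$, Hölder's inequality gives
$$\mathbb E\big[\ell_v^\alpha\kappa_{uv}^{7/4}\big]\le\big(\mathbb E\,\ell_v^{15\alpha}\big)^{1/15}\big(\mathbb E\,\kappa_{uv}^{15/8}\big)^{14/15}\lesssim a_v^\alpha .$$
Thus $\mathbb EB_u\lesssim A_i$. Finally, $\alpha/(1-\gamma)<2$ and $\mathbb E\,\ell_u^2=a_u^2$, so
$$\mathbb E\big[\ell_u^\alpha B_u^\gamma\big]\le\big(\mathbb E\,\ell_u^{\alpha/(1-\gamma)}\big)^{1-\gamma}(\mathbb EB_u)^\gamma\lesssim a_u^\alpha A_i^\gamma .$$
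With (4) and (5), this proves the second bound. $\square$

*Proof of the upper bounds in Theorem 1.* Some optimal plan is a vertex of the transportation polytope, and so has $s\le2n-1$ edges. Apply Proposition 1 to it, using $A_i\le s\,a_i^\alpha$ and $\alpha(1+\gamma)=1$. The two right sides are at most $sW$ and $s^\gamma W$. $\square$

*Proof of the upper bounds in Theorem 2.* Apply Proposition 1 to the plan that matches $x_i$ with $y_i$. Its $i$-th largest length is at most $a_i$, and both bounds increase with the lengths, so we may replace the lengths by the $a_i$.

For (ii), $\sum_ia_i^\alpha A_i^\gamma\le A_1^{1+\gamma}=A_1^{1/\alpha}$.

For (i), the weighted arithmetic–geometric mean inequality gives
$$a_i^{1-\alpha}a_j^\alpha\le(i/j)^{2\alpha}\,a_i+(j/i)^{2-2\alpha}\,a_j .$$
Since $2\alpha>1$, we have $\sum_{j\ge i}(i/j)^{2\alpha}\lesssim i$ and $\sum_{i\le j}(j/i)^{2-2\alpha}\lesssim j$. Hence $\sum_{i\le j}a_i^{1-\alpha}a_j^\alpha\lesssim\sum_i i\,a_i$. $\square$

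### B.3 Lower Bounds for All Slicing Rules

The hard input is a planted geometric matching, in the spirit of Kunisky and Niles-Weed (2021). It lies in a fixed plane through the origin of $\mathbb R^d$.

**Lemma D.** *There are absolute constants $c>0$ and $N_0\ge1$ with the following property. For $N\ge N_0$ and $b>0$, there is an absolutely continuous distribution of $N$ pairs $(x_i,y_i)$ in the plane, with $\|x_i-y_i\|\le b$, that is hard for every slicing rule in this sense. Complete the pairs into uniform measures on $n\ge N$ points, using further points independent of the pairs. Then, with probability at least $1-e^{-cN}$ over the input, $G$ and the rule, the mass sent to $y_1,\dots,y_N$ costs at least $cN^2b/n$.*

*Proof.* By scaling, assume $b=\sqrt2$. Let $\beta=1/(4\pi^2)$ and $T=\lfloor\beta N/4\rfloor$. Independently for each $i$, draw $x_i$ uniformly in the centered disc of radius $\sqrt2\,T$. Then draw $y_i$ uniformly in the disc of radius $\sqrt2$ around $x_i$.

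Condition on $G$, the randomness of the rule, and the further points. Choose orthonormal coordinates on the plane, called abscissa and height, such that the projection depends only on the abscissa. By rotation invariance, the distribution of the pairs has the same form in these coordinates.

Divide $[0,T]^2$ into unit cells, arranged in $T$ vertical columns. Call a pair *good* if both of its points lie in the same cell. The joint density of $(x_i,y_i)$ equals $\beta/T^2$ on $Q\times Q$ for every cell $Q$. So a pair is good with probability $\beta$. Given that it is good, its cell is uniform, and its two points are independent and uniform in that cell.

By Chernoff's bound, at least $\beta N/2$ pairs are good, except with probability $e^{-\Omega(N)}$. Condition on such a set of good indices, on their columns, and on all the other pairs. Within each column, group the good indices two by two in increasing order. This produces at least $(\beta N/2-T)/2\ge\beta N/8$ disjoint *couples*.

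For good $i$, let $h_i$ be the height of $y_i$. These heights are independent and uniform on $[0,T]$. Each couple $\{i,j\}$ therefore satisfies $|h_i-h_j|\ge T/2$ with probability $1/4$, independently of the others.

Now reveal all red points, all heights, and, for each couple, the *unordered* pair $\{\eta,\eta'\}$ of its blue abscissas. This determines the input of the rule, and hence its plan between the projected atoms. One fair bit per couple remains unknown: whether $y_i$ has abscissa $\eta$ or $\eta'$. These bits are independent.

Let $\phi_\eta(h)$ be the average of $|h-\mathrm{height}(x)|$ over the red mass that the plan sends to the blue atom with abscissa $\eta$. Depending on the bit, $n$ times the cost of serving $y_i$ and $y_j$ is at least
$$\phi_\eta(h_i)+\phi_{\eta'}(h_j)\qquad\text{or}\qquad\phi_\eta(h_j)+\phi_{\eta'}(h_i).$$
By the triangle inequality, these two quantities sum to at least $2|h_i-h_j|$. So one value of the bit forces a cost of at least $|h_i-h_j|/n$.

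The number of couples costing at least $T/(2n)$ thus stochastically dominates a binomial variable with $\lceil\beta N/8\rceil$ trials and success probability $1/8$. By Chernoff's bound, it is $\gtrsim N$ except with probability $e^{-\Omega(N)}$. Since $T\gtrsim N$ for large $N$, the lemma follows. $\square$

*Proof of the lower bound in Theorem 2(i).* Fix a slicing rule. Consider the integers $j$ such that $2N_0\le2^j\le n$ and $a_{2^j}>0$. For each of them, independently, draw the pairs with indices $2^{j-1}<i\le2^j$ from Lemma D, with $N=2^{j-1}$ and $b=a_{2^j}$. For the remaining indices, put $x_i=y_i$ at distinct fixed locations.

This input lies in $\mathcal I(a)$ almost surely. The groups have disjoint sets of blue atoms, so their costs add, and the expected cost is
$$\gtrsim\frac1n\sum_j4^j\,a_{2^j}\gtrsim\frac1n\sum_{i\ge4N_0}i\,a_i .$$
Here we used $\sum_{2^j\le i<2^{j+1}}i\,a_i\le2\cdot4^ja_{2^j}$. Some fixed input in $\mathcal I(a)$ attains at least this expected cost.

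Next, take $\|x_1-y_1\|=a_1$ and $x_i=y_i$ for $i\ge2$. The means of $\mu$ and $\nu$ are at distance $a_1/n$, so every plan costs at least $a_1/n\gtrsim\frac1n\sum_{i<4N_0}i\,a_i$. The worse of the two inputs gives the lower bound. Since $\mathrm{SG}_1$ is itself a slicing rule, (i) follows. $\square$

*Proof of Proposition 3.* Apply Lemma D with $N=n$ and $b=1$. Almost surely, $0<W\le1$. By Fubini's theorem, there is a fixed such input on which one run costs less than $cn$ with probability at most $e^{-cn}$. A union bound over the $L$ runs finishes the proof. $\square$

### B.4 Lower Bounds for Specific Algorithms

Almost surely, $G$ multiplies all distances along a given line by the same positive factor. On collinear inputs, projecting therefore preserves all comparisons between distances.

*Proof of the lower bound in Theorem 2(ii).* We adapt the example of Reingold and Tarjan (1981) to unequal lengths. Assume $a_1>0$, and fix $\lambda\in(2,3)$. A *block of level $j\in\mathbb Z$* is one of two configurations on a line:

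- a red point followed by a blue point at distance $\lambda^j$;
- two blocks of level $j-1$, separated by a *gap of level $j-1$*, of length $(\lambda-2)\lambda^{j-1}$.

In both cases, the block has length $\lambda^j$, starts with a red point and ends with a blue point.

On a block, greedy matching joins the endpoints of the gaps in increasing order of level. To see this, suppose that exactly the gaps of level less than $j$ have been matched, and that a gap of level $j$ exists. Consecutive remaining points are separated either by a gap of level at least $j$ or by a whole block of level at least $j$. Since $\lambda-2<1$, the closest remaining pairs are exactly the gaps of level $j$, and these are disjoint red–blue pairs. Once all gaps are matched, the two extreme points are matched to each other.

For each $a_i>0$, create a two-point block of level $j_i=\lfloor\log_\lambda a_i\rfloor$. Merge two blocks of equal level as long as possible. Merging preserves the sum of $2^{\text{level}}$, and the final levels are distinct. The highest final level $J$ therefore satisfies
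$$2^{J+1}\ge\sum_{i:\,a_i>0}2^{j_i}\ge\tfrac12\sum_ia_i^{\log_\lambda2}.$$
Keep this block. For each index that it does not use, put $x_i=y_i$ at a new location on the line. These shared atoms are matched first.

The input lies in $\mathcal I(a)$, and its greedy cost, with or without projection, is at least
$$\frac{\lambda^J}{n}\ge\frac1n\Big(\frac14\sum_ia_i^{\log_\lambda2}\Big)^{\log_2\lambda}.$$
As $\lambda\to3$, the right side tends to $\frac1{9n}\big(\sum_ia_i^\alpha\big)^{1/\alpha}$. $\square$

*Proof of the lower bounds in Theorem 1.* Apply Theorem 2 with $a=(1,\dots,1)$. Every input in $\mathcal I(a)$ has $W\le1$, and inputs with $\mu=\nu$ have $\mathrm{SG}_m=0$. The lower bounds of Theorem 2 are of order $n$ for $m=1$, and of order $n^{1/\alpha-1}=n^\gamma$ for $m\ge2$. $\square$

*Proof of Proposition 2.* In a plane, let $x_1=0$, let $y_1$ be a unit vector, and let $x_i=y_i$ for $i\ge2$ be independent standard Gaussian points. Greedy matching pairs the shared atoms first, so $\mathrm{SG}_1=W=1/n$.

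Given $G$, use abscissa and height coordinates as in Lemma D. Let $K$ be the number of shared points whose abscissa lies between those of $x_1$ and $y_1$. Then $\mathbb EK\gtrsim n-1$. The monotone plan shifts each of these points to an adjacent one in the sorted order, so it has at least $K-1$ edges between distinct shared points.

The heights of the shared points are independent standard Gaussians, independent of the abscissas. Each such edge therefore has expected length at least $2/\sqrt\pi$. The expected cost is $\gtrsim(\mathbb EK-1)/n\gtrsim1$ for large $n$, and some fixed choice of the shared points attains this bound. $\square$

*Proof of Proposition 4.* We delay the exponential example for online greedy matching (Kalyanasundaram and Pruhs, 1993) until the last round.

For $j=0,\dots,J$, place a small *station* at position $2^j-1$. It consists of $k+1$ blue points, followed on their right by $k+1$ red points. Station $0$ has one additional red point, also to the right of its blue points. A spare blue point is placed at $-2$. Within station $j$, all red–blue distances lie in $[3^j\varepsilon,\,2\cdot3^j\varepsilon]$, where $\varepsilon>0$ is sufficiently small. Sending the additional red point to the spare point and matching the others within their stations gives $nW\le3$.

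At the start of each round, all unmatched red points of a station point to its rightmost free blue point. In a round before round $k$, the first of them takes this point, and the others redirect to the next blue point of the station. At the start of round $k$, each station thus has one free blue point. Station $0$ has two unmatched red points, and every other station has one.

By the choice of distances, round $k$ treats the stations in the order $0,1,\dots,J$. The second red point of station $0$ finds its target taken, and takes the blue point of station $1$. In general, a displaced red point of station $j<J$ is at distance about $2^j$ from station $j+1$, and about $2^j+1$ from the spare point. It takes the blue point of station $j+1$, and so displaces the red point there. The red point of station $J$ is left with the spare point, at distance more than $2^J$. The cost is therefore at least $2^J/n\ge\frac13\,2^J\,W$. $\square$
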